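# A short convergence proof for the modified barrier method under Slater's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Jensen and Polyak that the modified barrier method converges in value for every fixed positive barrier parameter. We assume a differentiable convex program with a strictly feasible point, a positive dual feasible start, and subproblems whose minima are attained. The first two assumptions follow from those of Jensen and Polyak. So does the third for linear programs; for convex programs we show that it can fail, and we give a sufficient condition. The proof adds the strictly feasible point, with a fixed weight, to the running mean of the primal iterates. Every such mean is feasible, and weak duality then finishes the argument.

## Introduction

This paper concerns the modified barrier method for minimizing a convex function subject to concave constraints $f_i(x)\ge 0$. The classical barrier method [1] subtracts the terms $k^{-1}\ln f_i(x)$ from the objective and lets $k$ grow without bound. The modified method of Polyak [2] subtracts the terms $k^{-1}u_i\ln(kf_i(x)+1)$ instead. It can keep $k$ fixed, because it corrects the weights $u_i$ after each minimization.

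The analysis in [2] requires nondegeneracy. Jensen and Polyak [3] removed that requirement and allowed any fixed $k>0$, and Powell [4] studied the linear case in detail. Theorem 2 of [3] has four conclusions: the dual values increase to the optimum, the primal values tend to the optimum, suitable primal averages solve the problem in the limit, and the gap between the two values vanishes. Its proof extracts a convergent subsequence of the weights and separates the constraints according to whether the limiting weight is zero. It then thins the subsequence, averages over the resulting blocks, and proves complementarity a second time for the block averages.

Later treatments identify the method with an entropy-like proximal method on the dual problem. This route is developed by Iusem, Svaiter, and Teboulle [5] and by Polyak and Teboulle [6], which is the closest later work; see also Polyak [7, Theorem 11]. For the related Bregman multiplier methods, Yan and He [8] obtain rates for the averages from a three-point identity, assuming that a saddle point exists.

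Our argument rests on one observation. The sum of the values $f_i(x^s)$ along the run is bounded below by a constant. One strictly feasible point, given a fixed weight, therefore offsets the violations of the entire run. The resulting means are *exactly* feasible, so their values are at least the optimal value, while the dual values are at most the optimal value. A single chain of inequalities shows that the two meet. The convergence of the values thus needs no subsequence, no proximal or conjugate reformulation, no distance function, and no prior knowledge of an optimal solution or of strong duality.

The ingredients have earlier sources. The ascent inequality, its use for complementarity, and the product of consecutive updates are in [3]. Means over the whole run, controlled by telescoping logarithms, were used by Tseng and Bertsekas [9] for the exponential multiplier method, and they reappear in [6]. Bounding multipliers by a strictly feasible point is classical, and Nedić and Ozdaglar [10] use it to bound the violation of primal averages. Moving toward such a point to restore feasibility is the device behind Robinson's error bound [11]. Our contribution is to build that device into the mean, so that it replaces the separate proofs of primal and dual optimality. All the estimates are proved below.

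Two clauses of [3, Theorem 2] are false if read literally, and we prove them in corrected form. First, its hypotheses do not ensure that the subproblems have minimizers. We prove convergence whenever they do, and we give a sufficient condition that covers the linear case. Second, averages of the iterates alone may be feasible only in the limit, which is also the form treated by the proof in [3]. We prove that form, and we obtain exact feasibility by including the strictly feasible point.

We first illustrate the idea for linear programs and then prove the convex theorem, of which the linear one is a special case. We conclude with an error bound and with the examples that make the two corrections necessary.

## Convergence for linear programs

Let $x^0\ge0$ and $u^0>0$ be vectors in $\mathbb R^n$, and let $A$ be a matrix with $n$ columns. Put $X=\{x\mid Ax=Ax^0\}$ and $U=u^0+\operatorname{range}A^{\mathsf T}$, and let $X_+$ and $U_+$ be their nonnegative parts. As in [3], we write the dual pair as

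$$\text{(P)}\ \min_{x\in X_+}u^{0\mathsf T}x,\qquad\qquad \text{(D)}\ \min_{u\in U_+}x^{0\mathsf T}u .$$

**Algorithm 1** Fix $k>0$. For $s=1,2,\dots$, perform the following steps.

1. Primal update: let $x^s$ minimize $u^{0\mathsf T}x-\frac1k\sum_i u_i^{s-1}\ln(kx_i+1)$ over the points of $X$ with all $kx_i+1>0$.
2. Dual update: set $u_i^s=u_i^{s-1}/(kx_i^s+1)$ for each $i$.

A small example shows the mechanism of the proof. Consider

$$\min\ \tfrac12x_1+\tfrac12x_2,\qquad x_2-x_1=1,\qquad x\ge0,$$

with $x^0=(1,2)$, $u^0=(\frac12,\frac12)$, and $k=1$. Stationarity in step 1 gives $u_1^s+u_2^s=1$. If $x_1^s$ were nonnegative, step 2 would decrease this sum. Hence $x^s_1<0$ for every $s\ge1$, and no average of these iterates is feasible. Their total violation, however, is bounded:

$$\sum_{s=1}^N x_1^s\ \ge\ \sum_{s=1}^N\ln(x_1^s+1)\ =\ \ln\frac{u_1^0}{u_1^N}\ \ge\ -\ln2\ >\ -1 .$$

One copy of $x^0$ offsets it. The mean of $x^0,x^1,\dots,x^N$ has first coordinate between $0$ and $1/(N+1)$, so it is feasible and tends to the solution $(0,1)$.

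In general, given a point $z$ and a weight $c\ge0$, we define the *plain* and *anchored* means

$$\bar x^N=\frac{x^1+\dots+x^N}{N},\qquad \hat x^N=\frac{cz+x^1+\dots+x^N}{c+N}.\tag{1}$$

**Theorem 1** *Let $x^0\ge0$ and $u^0>0$, and suppose that $\{u\in U_+\mid x^{0\mathsf T}u\le x^{0\mathsf T}u^0\}$ is bounded. Then Algorithm 1 is well defined and has the following properties.*

1. *The vectors $u^s$ lie in $U_+$, and their values decrease to the optimal value of* (D). *If $u^{s-1}$ and $u^s$ have the same value, then $x^s$ and $u^s$ are optimal and the dual iterates no longer change.*
2. *The values $u^{0\mathsf T}x^s$ tend to the optimal value of* (P).
3. *For suitable $z\in X_+$ and $c\ge 0$, every $\hat x^N$ lies in $X_+$ and $\bar x^N-\hat x^N\to0$. The values of both means tend to the optimal value of* (P).
4. *The gap $u^{s\mathsf T}x^s$ tends to zero.*

Linearity does not shorten the proof, so we deduce this theorem at the end of the next section.

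## Convex programs

Let $f_0$ be convex and $f_1,\dots,f_m$ concave, all differentiable on $\mathbb R^n$, and write $f=(f_1,\dots,f_m)$. The optimal value, the Lagrangian, and the dual function are

$$p^*=\inf\{f_0(x)\mid f(x)\ge0\},\qquad L(x,u)=f_0(x)-u^{\mathsf T}f(x),\qquad \psi(u)=\inf_x L(x,u).$$

If $u\ge0$ and $x$ is feasible, then $L(x,u)\le f_0(x)$. This gives weak duality: $\psi(u)\le p^*$ for $u\ge0$.

Fix $k>0$. Following [3], let $X_+$ be the feasible set, and let $X_k$ be the set where all $f_i(x)\ge-1/k$. Let $U_+$ (respectively $U_k$) consist of the $u\ge0$ for which $L(\cdot,u)$ has a minimizer in $X_+$ (respectively $X_k$). The modified barrier function is

$$F(x,u)=f_0(x)-\frac1k\sum_{i=1}^m u_i\ln(kf_i(x)+1)$$

on the open set where all $kf_i(x)+1>0$, and it is $+\infty$ elsewhere.

**Algorithm 2** Start from $0<u^0\in U_k$. For $s=1,2,\dots$, perform the following steps.

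1. Primal update: let $x^s$ be any minimizer of $F(\cdot,u^{s-1})$.
2. Dual update: set $u_i^s=u_i^{s-1}/(kf_i(x^s)+1)$ for each $i$.

All the vectors $u^s$ are positive. Before turning to convergence, we relate our hypotheses to those of Jensen and Polyak. They take $x^0\in X_+$ and $0<u^0\in U_+$, and they assume that the sets

$$U^0=\{u\in U_k\mid\psi(u)\ge\psi(u^0)\},\qquad V^0=\{(f_0(x),f(x))\mid x\in X^0\}$$

are bounded, where $X^0=\{x\in X_+\mid f_0(x)\le f_0(x^0)\}$. They note without proof that the condition on $U^0$ amounts to strict feasibility, that is, to Slater's condition. We verify the direction that we need.

**Lemma 1** *If $u^0\in U_+$ and $U^0$ is bounded, then $f(z)>0$ for some $z$.*

*Proof* The theorem of the alternative [12, Theorem 21.1] states that if finitely many real-valued concave functions on $\mathbb R^n$ are never all positive, then some nontrivial nonnegative combination of them is nowhere positive. Suppose, then, that $w^{\mathsf T}f\le0$ everywhere, with $0\ne w\ge0$. A feasible minimizer of $L(\cdot,u^0)$ has $w^{\mathsf T}f=0$, so it also minimizes $L(\cdot,u^0+tw)$ for every $t\ge0$, with the same value. Hence $U^0$ contains a ray, a contradiction. ∎

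To ensure that step 1 can be carried out, we use in place of $V^0$ the set

$$V_k=\{(f_0(x),f(x))\mid x\in X_k\}.$$

**Lemma 2** *Let $x^0\in X_+$. If $V_k$ is closed, $u>0$, and $\psi(u)$ is finite, then $F(\cdot,u)$ attains its minimum. The set $V_k$ is closed whenever $X^0$ is bounded.*

*Proof* We have

$$F(x,u)=L(x,u)+\frac1k\sum_i u_i\bigl[kf_i(x)-\ln(kf_i(x)+1)\bigr].$$

Here $L(x,u)\ge\psi(u)$, and each bracket is nonnegative and tends to infinity as $f_i(x)$ tends to $-1/k$ or to $\infty$. Along a minimizing sequence, therefore, each $f_i$ stays in a compact subinterval of $(-1/k,\infty)$, and $f_0$ stays bounded. A limit point of these values lies in $V_k$, and any of its preimages is a minimizer.

For the last claim, it suffices that the closed convex sets $\{x\in X_k\mid f_0(x)\le\alpha\}$, with $\alpha\ge f_0(x^0)$, be bounded. An unbounded one would contain a ray from $x^0$. On this ray the concave $f_i$ are bounded below, hence nondecreasing, and the convex $f_0$ is bounded above, hence nonincreasing. The ray would then lie in $X^0$. ∎

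**Theorem 2** *Let $k>0$ and $0<u^0\in U_k$. Suppose that $f(z)>0$ for some $z$, as is the case if $u^0\in U_+$ and $U^0$ is bounded. If $V_k$ is closed, Algorithm 2 is well defined. Whether or not $V_k$ is closed, every run in which the minima are attained has the following properties.*

1. *For $s\ge1$, we have $u^s\in U_k$ and $L(x^s,u^s)=\psi(u^s)$. The values $\psi(u^0)\le\psi(u^1)\le\cdots$ tend to $p^*$. The sequence $\{u^s\}$ is bounded, and its limit points are dual optimal. If $\psi(u^s)=\psi(u^{s-1})$, then $x^s$ and $u^s$ are optimal and $u^{s-1}=u^s=u^{s+1}=\cdots$.*
2. *The points $x^s$ lie in $X_k$, and $f_0(x^s)\to p^*$.*
3. *There is a constant $c\ge0$ such that the means* (1) *satisfy $f(\hat x^N)\ge0$ and $f(\bar x^N)\ge-(c/N)f(z)$ for every $N\ge 1$. Both $f_0(\hat x^N)$ and $f_0(\bar x^N)$ tend to $p^*$.*
4. *The gap $u^{s\mathsf T}f(x^s)$ tends to zero.*

The proof consists of three propositions and a closing chain of inequalities. It uses the constants

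$$M=\frac{f_0(z)-\psi(u^0)}{\min_i f_i(z)},\qquad c=\max_i\frac{\ln(M/u_i^0)}{kf_i(z)} .$$

**Proposition 1 [dual ascent]** *For $s\ge1$, the point $x^s$ minimizes $L(\cdot,u^s)$, and*

$$\psi(u^s)-\psi(u^{s-1})\ \ge\ k\sum_i u_i^sf_i(x^s)^2.\tag{2}$$

*Moreover, $u_i^s\le M$ for all $i$ and all $s\ge0$. In particular, $c\ge0$.*

*Proof* By the dual update, $\nabla_xL(x^s,u^s)=\nabla_xF(x^s,u^{s-1})=0$. Since $L(\cdot,u^s)$ is convex, $x^s$ minimizes it. Therefore

$$\psi(u^s)-\psi(u^{s-1})\ \ge\ L(x^s,u^s)-L(x^s,u^{s-1})=(u^{s-1}-u^s)^{\mathsf T}f(x^s).$$

This is (2), because $u_i^{s-1}-u_i^s=ku_i^sf_i(x^s)$. The bound follows from $\psi(u^0)\le\psi(u^s)\le f_0(z)-u^{s\mathsf T}f(z)$. ∎

By (2) and weak duality, the values $\psi(u^s)$ increase to a finite limit $d\le p^*$.

**Proposition 2 [vanishing gap]** *We have $u^{s\mathsf T}f(x^s)\to0$ and $f_0(x^s)\to d$.*

*Proof* Proposition 1 gives, for each $i$,

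$$\bigl(u_i^sf_i(x^s)\bigr)^2\ \le\ \frac Mk\bigl(\psi(u^s)-\psi(u^{s-1})\bigr)\ \to\ 0 .$$

Hence $f_0(x^s)=\psi(u^s)+u^{s\mathsf T}f(x^s)\to d$. ∎

**Proposition 3 [exact primal feasibility]** *For every $N\ge1$, we have $f(\hat x^N)\ge0$ and $f(\bar x^N)\ge-(c/N)f(z)$.*

*Proof* Since $t\ge\ln(t+1)$, the dual update gives

$$k\sum_{s=1}^Nf_i(x^s)\ \ge\ \sum_{s=1}^N\ln\frac{u_i^{s-1}}{u_i^s}\ =\ \ln\frac{u_i^0}{u_i^N}\ \ge\ \ln\frac{u_i^0}{M}\ \ge\ -kc\,f_i(z).$$

Both claims now follow from the concavity of $f_i$. ∎

*Proof of Theorem 2* The feasibility of $\hat x^N$, the convexity of $f_0$, and Proposition 2 give

$$p^*\le f_0(\hat x^N)\le\frac{cf_0(z)+Nf_0(\bar x^N)}{c+N}\le\frac{cf_0(z)+\sum_{s=1}^Nf_0(x^s)}{c+N}\ \longrightarrow\ d\le p^*.\tag{3}$$

Thus $d=p^*$, and every member of the chain tends to $p^*$. With the three propositions, this proves properties 2, 3, and 4 and the convergence of the dual values.

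If $u^*$ is a limit point of $\{u^s\}$, then $L(x,u^*)\ge\lim\psi(u^s)=p^*$ for every $x$. So $u^*$ is dual optimal, and $L(x^*,u^*)=f_0(x^*)$ for every primal solution $x^*$.

If $\psi(u^s)=\psi(u^{s-1})$, then (2) forces $f(x^s)=0$. Hence $u^s=u^{s-1}$, and $x^s$ is feasible with $f_0(x^s)=\psi(u^s)$, so both are optimal. The dual value can rise no further, and the same argument applies at every later step.

Finally, if $V_k$ is closed, Lemma 2 supplies each $x^s$ in turn, since Proposition 1 keeps $\psi(u^s)$ finite. ∎

*Proof of Theorem 1* Write the points of $X$ as $x=x^0+B\xi$, where the columns of $B$ span the null space of $A$. Regard $f_0=u^{0\mathsf T}x$ and $f_i=x_i$ as functions of $\xi$. The Lagrangian $(u^0-u)^{\mathsf T}x$ has a minimizer exactly when $u\in U$, and it is then constant, with $\psi(u)=x^{0\mathsf T}u^0-x^{0\mathsf T}u$. Thus $u^0\in U_+$, and the bounded set in Theorem 1 is $U^0$. The set $V_k$ is a polyhedron, hence closed.

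Theorem 2 now gives every claim except $\bar x^N-\hat x^N\to0$. The points $\hat x^N\ge0$ are bounded, because $u^0>0$ and $u^{0\mathsf T}\hat x^N$ converges. Therefore $\bar x^N-\hat x^N=(c/N)(\hat x^N-z)\to0$. ∎

## Concluding remarks

Under the hypotheses of Theorem 2, the chain (3) also gives an error bound. The gaps telescope, since $k\sum_{s=1}^Nu^{s\mathsf T}f(x^s)=\sum_i(u_i^0-u_i^N)$. Substituting $f_0(x^s)\le\psi(u^N)+u^{s\mathsf T}f(x^s)$ in (3), we obtain

$$0\ \le\ f_0(\hat x^N)-\psi(u^N)\ \le\ \frac{c\,\bigl(f_0(z)-\psi(u^0)\bigr)+k^{-1}\sum_iu_i^0}{c+N}.$$

Both $\hat x^N$ and $u^N$ are feasible, so this bounds the error in the value of each.

It remains to justify the two corrections to [3, Theorem 2]. Both examples use $k=1$, the constraints $f_1=a$ and $f_2=b$, and the strictly convex quadratic

$$q(a,b)=a^2-ab+b^2+4a+4b ,$$

whose minimum over the nonnegative quadrant is $q(0,0)=0$.

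**Example 1 [the minimum need not be attained]** Take variables $(a,b,t)$ and

$$f_0=q(a,b)+h(a,t),\qquad h=(r-t)^2,\qquad r=\sqrt{\min(a,0)^2+t^2}.$$

The function $h$ is convex, being the square of a nonnegative convex function. It is differentiable where $r>0$, and the bound $0\le h\le4r^2$ makes it differentiable where $r=0$. For $a\ge0$, the function $h(a,\cdot)$ takes every value in $[0,\infty)$. For $a<0$, it is positive with infimum zero.

Take $x^0=(1,5,0)$ and $u^0=\nabla q(1,5)=(1,13)$. The set $U_+$ consists of the nonnegative vectors $\nabla q(a,b)$ with $a,b\ge0$, so it contains a neighborhood of $u^0$. The set $U_k$ is described in the same way with $a\ge0$ and $b\ge-1$, and it is closed. Since $\psi$ is upper semicontinuous and $\psi(u)\le f_0(x^0)-u_1-5u_2$, the set $U^0$ is compact. So is

$$V^0=\{(v,a,b)\mid a,b\ge0,\ q(a,b)\le v\le f_0(x^0)\}.$$

All the hypotheses of [3] therefore hold. Nevertheless,

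$$F(x,u^0)=\bigl[q(a,b)-\ln(a+1)-13\ln(b+1)\bigr]+h(a,t)$$

has no minimizer. The bracket is minimized only at $(a,b)=(-\frac12,1)$, and $h(-\frac12,\cdot)$ does not attain its infimum zero.

**Example 2 [the iterates alone may not give feasible averages]** Take variables $(a,b)$, with $f_0=q$, $x^0=(0,1)$, and $u^0=\nabla q(x^0)=(3,6)$. The hypotheses of [3] hold again, and the minima are attained by Lemma 2. Let $Q$ be the Hessian of $q$, and let $D=\operatorname{diag}(u^s)$. Since $u^s=\nabla q(x^s)$, the dual update reads $Qx^{s-1}=(Q+D)x^s$, that is,

$$x^s=\frac1{\det(Q+D)}\begin{pmatrix}3+2u_2^s&-u_2^s\\-u_1^s&3+2u_1^s\end{pmatrix}x^{s-1}.$$

By induction, $x_1^s<0<x_2^s$ for all $s\ge1$. The only feasible convex combination of the iterates is thus $x^0$, whose value is $5$, whereas $p^*=0$. An additional point is therefore needed in general. When $x^0$ is strictly feasible, we may take $z=x^0$, and then $\hat x^N$ is a feasible average of the iterates themselves.

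As in [3], we have assumed exact minimization in each subproblem, and we make no claim that the unaveraged points $x^s$ converge.
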